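\documentclass[letterpaper]{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bra}[2]{\langle#1,#2\rangle}
\newcommand{\half}{{\textstyle\frac{1}{2}}}
\newcommand{\RR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lem}{Lemma~\ref}
\newcommand{\Sec}{Section~\ref}
\newcommand{\Thm}{Theorem~\ref}

\title{Non-isometric roots of the identity operator and approximate cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine the bounded linear operators $R$ on a Hilbert space for which $P_CR$ has approximate fixed points whenever $C$ is nonempty, bounded, closed and convex. Either $I-R$ is a compact perturbation of a monotone operator, or $R$ is self-adjoint. In the second case, a perturbation of rank one can destroy the property. We give two-sided estimates for the largest minimal displacement, and find its order of magnitude when $R$ is a root of the identity. The proof rests on a coercive vector field that is bounded away from zero, although it differs from a gradient only by a linear map of rank two.
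\end{abstract}

\section{Introduction}\label{Introduction}
Let $X$ be a real Hilbert space, $R$ be a bounded linear operator on $X$ and $S:=R-I$. Let $C$ be a nonempty closed convex subset of $X$, with projection $P_C$. We call a fixed point of $P_CR$ a {\em cycle}, and we say that $C$ has {\em approximate cycles} if
\begin{equation*}
\inf\nolimits_{x\in X}\|x-P_CRx\|=0.
\end{equation*}
When $R$ is the cyclic shift on $H^m$ and $C$ is a product, these are the cycles of the method of cyclic projections. Bauschke, Borwein and Lewis \cite{BBL} made two conjectures that concern us here. The {\em zero displacement conjecture}, that approximate cycles always exist, was proved by Bauschke \cite{B}. The {\em geometry conjecture}, that the cycles form a set $C\cap S^{-1}d$, was proved in \cite{ABRW}. Simons \cite{Simons} proved the latter for every $C$ and every isometry $R$ with $R^m=I$. (See \cite{BW} for an extension to proximal mappings.)

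The algebra in \cite{Simons} is valid for all roots of the identity, but the analysis needs an isometry. We ask how much survives without that assumption, starting from the weakest conclusion: {\em for which $R$ does every bounded $C$ have approximate cycles?} Write
\begin{equation*}
B:=\half(S+S^*),\quad K:=\half(S-S^*),\quad q(x):=\bra{Sx}{x}=\bra{Bx}{x},\quad \kappa:=\|K\|.
\end{equation*}
Let $\nu$ be the largest positive point of the essential spectrum of $B$, with $\nu:=0$ if there is no such point. Thus $\nu=0$ exactly when the positive part $B_+$ of $B$ is compact, that is, when $I-R$ is the sum of a monotone and a compact linear operator. Finally, let
\begin{equation*}
\Delta(R):=\sup\nolimits_C\inf\nolimits_{x\in X}\|x-P_CRx\|,
\end{equation*}
where $C$ runs through the nonempty closed convex subsets of the closed unit ball. We prove in \Thm{Main} that there is an absolute constant $c_0>0$ such that, for all $R\ne0$,
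\begin{equation}\label{General}
c_0\,\nu\kappa/\|R\|^2\le\Delta(R)\le\min\{\nu,\kappa\}.
\end{equation}
So {\em every bounded $C$ has approximate cycles if, and only if, $\nu=0$ or $R=R^*$}. If $R^m=I$, or more generally if $\beta:=\sup_{n\ge0}\|R^n\|<\infty$, then $\kappa$ drops out:
\begin{equation}\label{Roots}
c_0\,\nu/\beta^2\le\Delta(R)\le\nu.
\end{equation}

The closest earlier work is about exact solutions. A cycle is a solution of the variational inequality for $I-R$ on $C$. Frasca and Villani \cite{FV} found an affine variational inequality on a ball with no solution. Ernst and Th\'era \cite{ET} proved that the variational inequalities for a linear operator are solvable on all bounded closed convex sets exactly when the operator is pseudomonotone in the sense of Brezis \cite{Brezis}. For $I-R$, this means that $\nu=0$. The absence of exact solutions does not rule out approximate ones, as the case $R=2I$ of \eqref{General} shows. On the other hand, Lipschitz self-maps of a ball with no approximate fixed points have been known since the work of Nowak \cite{Nowak} and of Lin and Sternfeld \cite{LS}. Our task is to produce one of the special form $P_CR$, with $R$ prescribed and $R-R^*$ possibly of finite rank.

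\Sec{Upper} contains the upper bounds. They follow quickly from Fan's inequality, which was the second of the three approaches in \cite{Simons}, and from Ekeland's principle.

The main construction is in \Sec{Field}. We remove the zero of the identity field by sending it along an infinite curve in a bounded set. The use of such a curve to eliminate fixed points goes back to Klee \cite{Klee}. The additional point is that this can be done with a field of the form $\nabla b+\half(a_1\nabla a_2-a_2\nabla a_1)$, known in fluid mechanics as a Clebsch representation. With two more variables, the part that is not a gradient then becomes linear. (See \Thm{VThm}.)

In \Sec{Linear}, we build the gradient part into the boundary of a convex set, and deduce \eqref{General} and \eqref{Roots}.

In \Sec{Cycles}, we treat cyclic projections in which each set has its own inner product, so that the shift is a non-isometric root of the identity. \Thm{Product} says that bounded sets always have approximate cycles exactly when the inner products are proportional modulo compact operators.

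\Sec{Other} returns to the geometry conjecture. We show that, if $\Delta(R)>0$, the set of cycles can be an affine copy of any closed subset of the unit sphere of $\ell^2$. We also settle the easier question in which $C$ is allowed to be unbounded.

Scalars are real throughout.

\section{Two sources of approximate cycles}\label{Upper}
For $z\in C$, let the {\em slope} $\tau_C(z)$ be the least $\tau\ge0$ such that
\begin{equation*}
\hbox{for all }c\in C,\quad \bra{Sz}{c-z}\le\tau\|c-z\|.
\end{equation*}
\begin{lemma}\label{Slope}
A point $z\in C$ is a cycle exactly when $\tau_C(z)=0$, and
\begin{equation*}
\inf_{x\in X}\|x-P_CRx\|\le\inf_{z\in C}\tau_C(z)\le\|R\|\inf_{x\in X}\|x-P_CRx\|.
\end{equation*}
\end{lemma}
\begin{proof}
If $z\in C$ and $p:=P_CRz$ then $\bra{Rz-p}{z-p}\le0$, and so
\begin{equation*}
\|z-p\|^2\le\bra{Sz}{p-z}\le\tau_C(z)\|z-p\|.
\end{equation*}
If $x\in X$ and $z:=P_CRx$ then, for all $c\in C$,
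\begin{equation*}
\bra{Sz}{c-z}=\bra{Rx-z}{c-z}+\bra{R(z-x)}{c-z}\le\|R\|\|z-x\|\|c-z\|.
\end{equation*}
All the assertions follow from these two estimates.
\end{proof}
We shall use the following results of Fan \cite{Fan} and Ekeland \cite{Ekeland}.
\begin{theorem}\label{FanThm}
Let $D$ be a nonempty compact convex set in a Hausdorff topological vector space. Let $f\colon D\times D\to\RR$ vanish on the diagonal, with each $f(\cdot,z)$ quasiconcave and each $f(c,\cdot)$ lower semicontinuous. Then some $z\in D$ satisfies $f(c,z)\le0$ for all $c\in D$.
\end{theorem}
\begin{theorem}\label{EkThm}
Let $f$ be continuous and bounded above on a nonempty closed subset $D$ of a Banach space, and let $\eps>0$. Then some $z\in D$ satisfies $f(c)\le f(z)+\eps\|c-z\|$ for all $c\in D$.
\end{theorem}
Part (a) of the next lemma is the linear case of the existence theorem in \cite{Brezis}.
\begin{lemma}\label{UpperLem}
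{\rm(a)}\enspace If $\nu=0$ and $C$ is bounded then there is a cycle.
\par\noindent
{\rm(b)}\enspace For every $R$, $\Delta(R)\le\min\{\nu,\kappa\}$.
\end{lemma}
\begin{proof}
(a)\enspace We have $-q(z)=\bra{B_-z}{z}-\bra{B_+z}{z}$, with $B_-\ge0$ and $B_+$ compact, so $-q$ is weakly lower semicontinuous on $C$. Apply \Thm{FanThm} to $f(c,z):=\bra{Sz}{c}-q(z)$, with the weak topology on $C$.

(b)\enspace Let $C$ lie in the unit ball. From (a), applied to $R-\nu I$, there exists $z\in C$ such that $\bra{Sz-\nu z}{c-z}\le0$ for all $c\in C$. Then $\tau_C(z)\le\nu$.

Next, let $\eps>0$. \Thm{EkThm} gives $z\in C$ such that $q(c)\le q(z)+2\eps\|c-z\|$ for all $c\in C$. Differentiating along the segment from $z$ to $c$, we obtain $\bra{Bz}{c-z}\le\eps\|c-z\|$. Since $S=B+K$, $\tau_C(z)\le\eps+\kappa$. Now use \Lem{Slope}.
\end{proof}

\section{A vector field with no approximate zeros}\label{Field}
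Let $H_0:=L^2(\RR)$, which we identify with $\ell^2$ when convenient. We call a map between Hilbert spaces {\em regular} if it is Fr\'echet differentiable and its derivative is Lipschitz on bounded sets.
\begin{lemma}\label{Curve}
There are a unit vector $e\in H_0$ and a $C^\infty$ curve $p\colon\RR\to H_0$ with the following properties.
\par\noindent
{\rm(a)}\enspace $p(s)=se$ for $s\le1$. On $[0,\infty)$, $\|p\|$ is nondecreasing and at most $3$.
\par\noindent
{\rm(b)}\enspace $\|p'\|\ge1$, and $\|p'\|$, $\|p''\|$ and $\|p'''\|$ are bounded by a constant $L$.
\par\noindent
{\rm(c)}\enspace For all $\eta>0$, $\inf\{\|p(t)-p(s)\|\colon\ t-s\ge\eta\}>0$.
\end{lemma}
\begin{proof}
Let $u(t)\in H_0$ be the function $\xi\mapsto(2/\pi)^{1/4}\exp(-(\xi-t)^2)$. Then $\bra{u(s)}{u(t)}=\exp(-\half(s-t)^2)$. Thus $u(t)$ and $u'(t)$ are orthonormal, and every derivative of $u$ has constant norm. Choose nondecreasing $C^\infty$ functions $\ell$ and $\mu$ on $\RR$ such that
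\begin{gather*}
\ell(s)=s\hbox{ for }s\le2,\qquad \ell\le3,\qquad \ell\hbox{ is constant on }[3,\infty),\\
\mu(s)=0\hbox{ for }s\le1,\qquad \mu'(s)=1\hbox{ for }s\ge2.
\end{gather*}
Put $e:=u(0)$ and $p(s):=\ell(s)u(\mu(s))$. Then (a) holds, and so does (b), since $\|p'\|^2=\ell'^2+\ell^2\mu'^2$.

For (c), let $t-s\ge\eta$. If $t\le1$ then $\|p(t)-p(s)\|\ge\eta$. If $s\le0$ and $t>1$ then $\bra{p(s)}{p(t)}\le0$, so $\|p(t)-p(s)\|\ge\|p(t)\|\ge1$. Suppose finally that $s\ge0$. If $[s,t]\cap[0,2]$ has length at least $\eta/2$ then $\|p(t)\|-\|p(s)\|\ge\eta/2$. Otherwise $\ell(t)\ge2$ and $\mu(t)-\mu(s)\ge\eta/2$, so the distance from $p(t)$ to the line $\RR u(\mu(s))$ is at least $2(1-\exp(-\eta^2/4))^{1/2}$.
\end{proof}
\begin{lemma}\label{Tube}
There exists $\delta\in(0,1)$ such that every point $x$ of
\begin{equation*}
U:=\{x\in H_0\colon\ \operatorname{dist}(x,p(\RR))<\delta\}
\end{equation*}
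has a unique nearest point $p(s(x))$ on the curve. The function $s$ is $C^2$ on $U$, with bounded first and second derivatives. Furthermore, $\nabla s(x)$ is a positive multiple of $p'(s(x))$ and $\|\nabla s(x)\|\ge1/(2L^2)$. If $s(x)\le1$ then $\nabla s(x)=e$.
\end{lemma}
\begin{proof}
Let $\eta:=1/(4L^2)$. From \Lem{Curve}(c), we can choose $0<\delta\le1/(4L)$ so that $\|p(t)-p(t_0)\|<2\delta$ implies $|t-t_0|<\eta$. Fix $t_0$, let $\|x-p(t_0)\|<\delta$, and put $h(t):=\half\|x-p(t)\|^2$. If $|t-t_0|\ge\eta$ then $h(t)>\half\delta^2>h(t_0)$. If $|t-t_0|\le\eta$ then $\|x-p(t)\|\le\delta+L\eta\le1/(2L)$, and so
\begin{equation*}
h''(t)=\|p'(t)\|^2-\bra{x-p(t)}{p''(t)}\in[\half,2L^2].
\end{equation*}
Thus $h$ has a unique minimizer $s=s(x)$, which is the only zero of $h'$ within $\eta$ of $t_0$. By the implicit function theorem, $s$ is smooth and
\begin{equation*}
\nabla s(x)=\frac{p'(s)}{\|p'(s)\|^2-\bra{x-p(s)}{p''(s)}}.
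\end{equation*}
This formula gives the assertions about $\nabla s$. Differentiating it and using \Lem{Curve}(b), we see that the second derivative of $s$ is bounded.
\end{proof}
Call a pair $(a,b)$ {\em admissible} if $a=(a_1,a_2)\colon H_0\to\RR^2$ and $b\colon H_0\to\RR$ are regular, and both $a$ and $b-\half\|\cdot\|^2$ vanish outside a bounded set. With such a pair we associate the field
\begin{equation}\label{Wdef}
W:=\nabla b+\half(a_1\nabla a_2-a_2\nabla a_1).
\end{equation}
In the next proof, $W$ has a large component along the curve in a thin core around it, and a large component in the opposite direction in a surrounding shell. A steep gradient, perpendicular to the curve, prevents $W$ from vanishing between the two.
\begin{lemma}\label{WLem}
There is an admissible pair such that $\inf_{H_0}\|W\|>0$, and such that $a(x)=0$ and $b(x)=\half\|x\|^2$ whenever $\|x\|>4$.
\end{lemma}
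\begin{proof}
For $x\in U$, write $s=s(x)$ and
\begin{equation*}
n:=x-p(s),\qquad \zeta:=x-p(\max\{s,0\}),\qquad r:=\|\zeta\|.
\end{equation*}
Then $n\perp p'(s)$. If $s\ge0$ then $\zeta=n$, while if $s\le0$ then $\zeta=x=n+se$. Hence $r^2=\|n\|^2+\min\{s,0\}^2$. Since $\nabla(\half\|n\|^2)=n$ and $p(0)=0$, it follows that
\begin{equation}\label{zeta}
\nabla(\half r^2)=\zeta,\qquad \bra{\zeta}{\nabla s}=\min\{s,0\},\qquad \|n\|\le r\le\|x\|.
\end{equation}
Let $\eps:=\delta/7$ and $Z:=\{x\in U\colon\ r\le6\eps\}$. Since $\|n\|\le r$, limits of points of $Z$ belong to $U$, and so $Z$ is closed in $H_0$. We have $\|x\|\le4$ on $Z$ and $\|x\|\ge6\eps$ off $Z$.

Choose $C^\infty$ functions $\chi_0,\dots,\chi_3\colon\RR\to[0,1]$ such that
\begin{align*}
\chi_0&=1\hbox{ on }[1,\infty),&\chi_0&=0\hbox{ on }(-\infty,0],\\
\chi_1&=1\hbox{ on }(-\infty,\eps],&\chi_1&=0\hbox{ on }[2\eps,\infty),\\
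\chi_2&=1\hbox{ on }[4\eps,5\eps],&\chi_2&=0\hbox{ outside }(3\eps,6\eps),\\
\chi_3&=1\hbox{ on }(-\infty,4\eps],&\chi_3&=0\hbox{ on }[5\eps,\infty).
\end{align*}
Let $M:=5/\eps$ and $N:=10L^2$, so that $N\|\nabla s\|\ge5$. For $x\in U$, put
\begin{align*}
a(x)&:=\sqrt{2N}\,\big[\chi_1(r)(\cos s,-\sin s)+\chi_0(s)\chi_2(r)(\cos s,\sin s)\big],\\
b(x)&:=\half\|x\|^2-M\textstyle\int_r^\infty t\chi_3(t)\,dt.
\end{align*}
For $x\notin U$, put $a(x):=0$ and $b(x):=\half\|x\|^2$. The maps $a$ and $b-\half\|\cdot\|^2$ vanish off $Z$. On the open neighborhood $\{x\in U\colon r<\delta\}$ of $Z$, they are smooth functions of $(r^2,s)$ with bounded derivatives. On that set, $\zeta$ and $\nabla s$ are bounded, and locally Lipschitz with a uniform constant. Therefore the derivatives of $a$ and $b$ are locally Lipschitz on $H_0$ with a uniform constant, and hence Lipschitz. So $(a,b)$ is admissible.

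Off $Z$, $W(x)=x$, and so $\|W(x)\|\ge6\eps$. Since $\chi_1$ and $\chi_2$ have disjoint supports, on $Z$ we have
\begin{equation*}
W(x)=x+M\chi_3(r)\zeta+N\big[\chi_0(s)^2\chi_2(r)^2-\chi_1(r)^2\big]\nabla s.
\end{equation*}
We cover $Z$ by five cases, using \eqref{zeta} throughout.

{\em Case 1: $r\le\eps$.}\enspace Here $W=x+M\zeta-N\nabla s$ and $\bra{\zeta}{\nabla s}\le0$. Thus $-\bra{W}{\nabla s}\ge(N\|\nabla s\|-4)\|\nabla s\|$, from which $\|W\|\ge1$.

{\em Case 2: $r\ge\eps$ and $s\le1$.}\enspace Here $x=n+se$ with $n\perp e$, so $\bra{x}{\zeta}=r^2$. The last term of $W$ is orthogonal to $\zeta$ if $s\ge0$. If $s<0$, its inner product with $\zeta$ is $-N\chi_1(r)^2s\ge0$. Thus $\bra{W}{\zeta}\ge r^2$, from which $\|W\|\ge\eps$.

{\em Case 3: $\eps\le r\le4\eps$ and $s\ge1$.}\enspace Here $\bra{W}{\zeta}\ge Mr^2-4r\ge r$, so $\|W\|\ge1$.

{\em Case 4: $4\eps\le r\le5\eps$ and $s\ge1$.}\enspace Here $\bra{W}{\nabla s}\ge(N\|\nabla s\|-4)\|\nabla s\|$, so $\|W\|\ge1$.

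{\em Case 5: $r\ge5\eps$ and $s\ge1$.}\enspace Here $W=x+N\chi_2(r)^2\nabla s$. Now $\bra{x}{\nabla s}$ is a positive multiple of $\bra{x}{p'(s)}=\bra{p(s)}{p'(s)}$, which is nonnegative by \Lem{Curve}(a). Thus $\|W\|\ge\|x\|\ge5\eps$.

Consequently, $\|W\|\ge\eps$ on $H_0$.
\end{proof}
Now let $E:=\RR^2\oplus H_0$, $J_0(w_1,w_2):=(-w_2,w_1)$ and $J(w,y):=(J_0w,0)$. Thus $J$ is a skew operator of rank two on $E$. Given an admissible pair, we define
\begin{equation}\label{gdef}
g(w,y):=\half\|w\|^2-\bra{w}{a(y)}+\tfrac14\|a(y)\|^2+b(y)\quad\hbox{and}\quad V:=\nabla g+J.
\end{equation}
\begin{lemma}\label{Reduction}
The function $g$ is regular, and $\bra{V(x)}{x}\to\infty$ as $\|x\|\to\infty$. There is a constant $\Lambda$ such that $\|W(y)\|\le\Lambda\|V(w,y)\|$ for all $(w,y)\in E$. Finally,
\begin{equation}\label{Zeros}
V(w,y)=0\iff W(y)=0\hbox{ and }w=\half(I-J_0)a(y).
\end{equation}
\end{lemma}
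\begin{proof}
Regularity is clear. Write $a=a(y)$, $a'=a'(y)$ and $\tilde w:=w-\half(I-J_0)a$. We have $(I+J_0)(I-J_0)=2I$, $w-\half a=\tilde w-\half J_0a$ and $a'^*J_0a=a_1\nabla a_2-a_2\nabla a_1$. Therefore
\begin{align*}
V(w,y)&=\big((I+J_0)w-a,\ \nabla b(y)-a'^*(w-\half a)\big)\\
&=\big((I+J_0)\tilde w,\ W(y)-a'^*\tilde w\big).
\end{align*}
Since $\|(I+J_0)\tilde w\|\ge\|\tilde w\|$, the second line gives \eqref{Zeros}, and the inequality with $\Lambda:=1+\sup\|a'\|$. The maps $a$, $a'$ and $\nabla b-I$ are bounded and vanish outside a bounded set. So, from the first line, $\bra{V(x)}{x}=\|x\|^2+O(1+\|x\|)$.
\end{proof}
Combining Lemmas \ref{WLem} and \ref{Reduction}, we obtain:
\begin{theorem}\label{VThm}
There is a regular function $g\colon E\to\RR$ such that $V:=\nabla g+J$ satisfies $\inf_E\|V\|>0$, and $\bra{V(x)}{x}\to\infty$ as $\|x\|\to\infty$.
\end{theorem}

\section{Results for linear operators}\label{Linear}
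We first treat the model operators $S_\lambda$, defined on $\RR\oplus E$ for $\lambda>0$ by
\begin{equation*}
S_\lambda(t,x):=(t,\ x-\lambda Jx).
\end{equation*}
Let $g$ and $V$ come from any admissible pair, as in \eqref{gdef}. Choose $\rho\ge1$ so that $\bra{V(x)}{x}>0$ whenever $\|x\|\ge\rho$. Then choose $\lambda_0\in(0,1]$ so that, on the ball $\|x\|\le\rho$, the quantities $|g|$ and $\|\nabla g\|$ and the Lipschitz constant of $\nabla g$ are all at most $1/\lambda_0$. For $0<\lambda\le\lambda_0$, let
\begin{gather*}
\varphi(x):=\big(9\rho^2-\|x\|^2-2\lambda g(x)\big)^{1/2},\\
C_\lambda:=\{(t,x)\in\RR\oplus E\colon\ \|x\|\le\rho,\ 1\le t\le\varphi(x)\}.
\end{gather*}
We write $\tau_\lambda$ for the slope on $C_\lambda$, computed with $S_\lambda$ in place of $S$.
\begin{lemma}\label{Model}
$C_\lambda$ is a nonempty closed convex subset of the ball of radius $4\rho$ about $0$. Let $z=(t,x)\in C_\lambda$.
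\par\noindent
{\rm(a)}\enspace If $t<\varphi(x)$ then $\tau_\lambda(z)\ge1$.
\par\noindent
{\rm(b)}\enspace If $t=\varphi(x)$ then $\tau_\lambda(z)\ge\half\lambda\|V(x)\|$.
\par\noindent
{\rm(c)}\enspace If $t=\varphi(x)$ and $V(x)=0$ then $\tau_\lambda(z)=0$.
\end{lemma}
\begin{proof}
On the ball $\|x\|\le\rho$, the map $I+\lambda\nabla g$ is monotone. So $\varphi^2$ is concave there, and hence so is $\varphi$. On this ball we also have $\varphi\ge2\rho$, $\varphi(x)^2+\|x\|^2\le16\rho^2$ and
\begin{equation}\label{phi}
\varphi(x)\nabla\varphi(x)=-x-\lambda\nabla g(x),\quad\hbox{from which}\quad\|\nabla\varphi(x)\|\le1.
\end{equation}
This proves the first assertion. For (a), take $c=(\varphi(x),x)$ in the definition of the slope, which gives $\tau_\lambda(z)\ge t$.

For (b), we may suppose that $v:=V(x)\ne0$. By the choice of $\rho$, the point $c(h):=(\varphi(x-hv),x-hv)$ lies in $C_\lambda$ for all small $h>0$. From \eqref{phi}, $\|v\|\le\|c'(0)\|\le2\|v\|$ and
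\begin{equation*}
\bra{S_\lambda z}{c'(0)}=\bra{x+\lambda\nabla g(x)}{v}-\bra{x-\lambda Jx}{v}=\lambda\|v\|^2.
\end{equation*}
Take $c=c(h)$ in the definition of the slope, and let $h\to0$.

In (c), $Jx=-\nabla g(x)$, so \eqref{phi} gives $S_\lambda z=\varphi(x)(1,-\nabla\varphi(x))$. Since $\varphi$ is concave, $\bra{S_\lambda z}{c-z}\le0$ for all $c\in C_\lambda$.
\end{proof}
The next lemma finds a copy of $S_\lambda$ inside $S$.
\begin{lemma}\label{Embed}
Suppose that $\nu>0$, $\lambda>0$, and $u,v$ are vectors in the unit ball of $X$ such that
\begin{equation}\label{uv}
|q(u)|,\ |q(v)|,\ |\bra{Bu}{v}|\le\nu\quad\hbox{and}\quad|\bra{Ku}{v}|\ge3\nu\lambda.
\end{equation}
Then there is a linear isomorphic embedding $T\colon\RR\oplus E\to X$ such that $\|T\|\le5$ and,
\begin{equation}\label{Tform}
\hbox{for all }z,z'\in\RR\oplus E,\quad\bra{STz}{Tz'}=3\nu\bra{S_\lambda z}{z'}.
\end{equation}
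\end{lemma}
\begin{proof}
After multiplying $v$ by a number in $[-1,1]$, we may suppose that $\bra{Ku}{v}=-3\nu\lambda$. The spectral subspace $X_0$ of $B$ for $[\nu/2,\infty)$ is infinite dimensional, and $q\ge\half\nu\|\cdot\|^2$ on $X_0$. Choose $f_1,f_2,\ldots\in X_0$ inductively so that $q(f_n)=3\nu$ and $f_n$ is orthogonal to $Bh$ and $Kh$ for all $h\in\{u,v,f_1,\dots,f_{n-1}\}$. For finite sums,
\begin{equation*}
\textstyle\half\nu\|\sum\xi_nf_n\|^2\le q(\sum\xi_nf_n)=3\nu\sum\xi_n^2.
\end{equation*}
Thus $T_0\xi:=\sum\xi_nf_n$ defines an operator from $\ell^2$ into $X$ of norm at most $\sqrt6$.

Let $G$ be the symmetric $2\times2$ matrix with $\bra{Gw}{w}=q(w_1u+w_2v)$. From \eqref{uv}, $\|G\|\le2\nu$. So $I-G/(3\nu)$ has a positive square root $F$, and $\|F\|^2\le5/3$. Identifying $H_0$ with $\ell^2$, we put
\begin{equation*}
T(t,w,y):=w_1u+w_2v+T_0\big((Fw)_1,(Fw)_2,t,y_1,y_2,\dots\big).
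\end{equation*}
Then $\|T\|\le\sqrt2+\sqrt{10}\le5$. If $z=(t,w,y)$ and $z'=(t',w',y')$ then
\begin{align*}
\bra{BTz}{Tz'}&=\bra{Gw}{w'}+3\nu\big(\bra{F^2w}{w'}+tt'+\bra{y}{y'}\big)=3\nu\bra{z}{z'},\\
\bra{KTz}{Tz'}&=(w_1w_2'-w_2w_1')\bra{Ku}{v}=-3\nu\lambda\bra{J_0w}{w'}.
\end{align*}
Adding these gives \eqref{Tform}. The first line also gives $3\nu\|z\|^2\le\|B\|\|Tz\|^2$, so $T$ is bounded below.
\end{proof}
We can now answer the question in the introduction.
\begin{theorem}\label{Main}
There is an absolute constant $c_0>0$ with the following properties. Let $R\ne0$ be a bounded linear operator on a Hilbert space.
\par\noindent
{\rm(a)}\enspace We have $c_0\nu\kappa/\|R\|^2\le\Delta(R)\le\min\{\nu,\kappa\}$. In particular, every nonempty bounded closed convex set has approximate cycles if, and only if, $\nu=0$ or $R=R^*$.
\par\noindent
{\rm(b)}\enspace If $\beta:=\sup_{n\ge0}\|R^n\|<\infty$, as is the case when $R^m=I$, then we have $c_0\nu/\beta^2\le\Delta(R)\le\nu$.
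\end{theorem}
\begin{proof}
The upper bounds are in \Lem{UpperLem}. The last assertion of (a) follows from the inequalities, since $P_{tC}R(tx)=tP_CRx$ for $t>0$. For the lower bounds, we may suppose that $\nu>0$. Then $\|R\|\ge1+\nu$, and so $\nu\le\|S\|\le2\|R\|$.

Fix the pair in \Lem{WLem}. Then $\rho$, $\lambda_0$ and $\eps_0:=\min\{1,\inf_E\|V\|\}$ are absolute positive constants. Suppose that $0<\lambda\le\lambda_0$ and that $u,v$ are as in \Lem{Embed}. Then $C:=T(C_\lambda)/(20\rho)$ is a nonempty closed convex subset of the unit ball of $X$. From \Lem{Model}, $\tau_\lambda\ge\half\lambda\eps_0$ on $C_\lambda$. From \eqref{Tform} and the bound $\|T\|\le5$, for all $z\in C_\lambda$,
\begin{equation*}
\tau_C\Big(\frac{Tz}{20\rho}\Big)\ge\frac{3\nu}{100\rho}\,\tau_\lambda(z)\ge c_1\nu\lambda,\quad\hbox{where}\quad c_1:=\frac{3\eps_0}{200\rho}.
\end{equation*}
Thus, from \Lem{Slope},
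\begin{equation}\label{Lower}
\Delta(R)\ge c_1\nu\lambda/\|R\|.
\end{equation}
We put $c_0:=c_1\lambda_0/24$, and it remains to choose $u$, $v$ and $\lambda$.

(a)\enspace We may suppose that $\kappa>0$. Take unit vectors $u_0,v_0$ with $\bra{Ku_0}{v_0}\ge\kappa/2$, and multiply both by $(\nu/\|S\|)^{1/2}$ to obtain $u,v$. Since $\|B\|\le\|S\|$ and $\kappa\le\|S\|$, \eqref{uv} holds with $\lambda:=\lambda_0\kappa/(6\|S\|)\le\lambda_0$. Now use \eqref{Lower}.

(b)\enspace The operator $S-\nu I=R-(1+\nu)I$ has the inverse $-\sum_{n\ge0}(1+\nu)^{-n-1}R^n$, whose norm is at most $\beta/\nu$. Since $\nu$ is in the spectrum of $B$, there is a unit vector $x$ with $\|Bx-\nu x\|\le\nu/(2\beta)$. Let $y:=\nu(S-\nu I)^{-1}x$. Then $\|y\|\le\beta$ and $Sy=\nu(y+x)$. Since $\beta\ge1$, it follows that
\begin{equation*}
|q(y)|\le2\nu\beta^2,\qquad|q(x)|\le2\nu,\qquad|\bra{By}{x}|\le2\nu\beta
\end{equation*}
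and
\begin{equation*}
\bra{Ky}{x}=\bra{Sy}{x}-\bra{y}{Bx}=\nu+\bra{y}{\nu x-Bx}\ge\nu/2.
\end{equation*}
Thus \eqref{uv} holds with $u:=y/(2\beta)$, $v:=x/2$ and $\lambda:=\lambda_0/(24\beta)$. Since $\|R\|\le\beta$, \eqref{Lower} gives the result.
\end{proof}
\begin{remark}
Let $0<\eps\le1$. On $\ell^2\oplus\ell^2$, the operator $R(x,y):=(x+\eps y,-y)$ satisfies $R^2=I$ and is within $\eps$ of an isometry. Here $\nu=(1+\eps^2/4)^{1/2}-1$, so $\Delta(R)$ has the exact order $\eps^2$.

On $\ell^2$, the operator $Rx:=2x+\eps(x_2,0,0,\dots)$ has $\nu=1$ and $\kappa=\eps/2$. So $\Delta(R)$ has the exact order $\eps$, although $\Delta(2I)=0$. Thus the two existence arguments in \Sec{Upper} cannot be combined to cover compact perturbations of self-adjoint operators, even perturbations of rank one.
\end{remark}

\section{Cycles of projections}\label{Cycles}
Let $m\ge2$, and let $H$ be an infinite dimensional Hilbert space with $m$ equivalent inner products $\bra{x}{y}_i=\bra{G_ix}{y}_1$, where $i=1,\dots,m$. Given nonempty closed convex sets $C_i\subset H$, let $P_i$ be the projection onto $C_i$ for the $i$th inner product.
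\begin{theorem}\label{Product}
The following conditions are equivalent.
\par\noindent
{\rm(a)}\enspace Whenever $C_1,\dots,C_m$ are bounded, $P_m\cdots P_1$ has a fixed point.
\par\noindent
{\rm(b)}\enspace Whenever $C_1,\dots,C_m$ are bounded, $\inf_{x\in H}\|x-P_m\cdots P_1x\|_1=0$.
\par\noindent
{\rm(c)}\enspace Each $G_i$ is a positive multiple of $I$ plus a compact operator.
\end{theorem}
\begin{proof}
((c)$\Longrightarrow$(a))\enspace Multiplying an inner product by a positive constant does not change its projections, so we may suppose that each $G_i-I$ is compact. Give $X:=H^m$ the inner product $\sum_i\bra{x_i}{y_i}_i$. Let $C:=C_1\times\cdots\times C_m$ and $(Rx)_i:=x_{i-1}$, where $x_0:=x_m$. Then
\begin{equation*}
\textstyle q(x)=-\half\sum_i\|x_{i-1}-x_i\|_1^2+\sum_i\bra{(G_i-I)(x_{i-1}-x_i)}{x_i}_1.
\end{equation*}
So $B$ is a compact perturbation of a negative semidefinite operator, and $\nu=0$. \Lem{UpperLem}(a) gives a cycle $z$. Then $z_i=P_iz_{i-1}$ for all $i$, so $z_m$ is the required fixed point.

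((a)$\Longrightarrow$(b))\enspace This is immediate.

((b)$\Longrightarrow$(c))\enspace Suppose that (c) fails for $G_j$. Then $j>1$, and the essential spectrum of $G_j$ contains two points. So there exist $0<\alpha<\alpha'$ such that the spectral subspaces of $G_j$ for $(0,\alpha]$ and $[\alpha',\infty)$ are both infinite dimensional. Choose sequences $(e_n)$ and $(f_n)$ in these respective subspaces, orthonormal for $\bra{\cdot}{\cdot}_1$. Let $R$ be the $\bra{\cdot}{\cdot}_1$-orthogonal projection onto the closed span of the vectors $e_n+f_n$.

We regard $R$ as an operator on $X:=(H,\bra{\cdot}{\cdot}_j)$. Fix $1<\xi<\alpha'/\alpha$ and let $x_n:=\xi e_n+f_n$. Then $Sx_n=\half(\xi-1)(f_n-e_n)$, and so
\begin{equation*}
q(x_n)=\half(\xi-1)\big(\|f_n\|_j^2-\xi\|e_n\|_j^2\big)\ge\half(\xi-1)(\alpha'-\xi\alpha)>0.
\end{equation*}
Since $x_n\to0$ weakly, $B_+$ is not compact, and so $\nu>0$. Since $R^2=R$, \Thm{Main}(b) gives a nonempty bounded closed convex set $C\subset X$ with no approximate cycles.

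Let $C_1,\dots,C_{j-1}$ all be the closure of $R(C)$, and let $C_j,\dots,C_m$ all be $C$. Then $\Phi:=P_m\cdots P_1=P_jP_1$ is a Lipschitz map from $H$ into $C$ that agrees with $P_CR$ on $C$. If $y_n-\Phi y_n\to0$ then the points $z_n:=\Phi y_n\in C$ satisfy $z_n-P_CRz_n=\Phi y_n-\Phi z_n\to0$, which is impossible. So (b) fails.
\end{proof}

\section{Other results on the geometry conjecture}\label{Other}
For an isometric root of the identity, the set of cycles is convex and $S$ is constant on it. When $\Delta(R)>0$, the set of cycles can be very far from this.
\begin{theorem}\label{Universal}
Suppose that $\Delta(R)>0$, and let $\Sigma$ be a closed subset of the unit sphere of $\ell^2$. Then there exist a nonempty bounded closed convex set $C\subset X$, a point $z_0\in X$ and a linear isomorphic embedding $T_1\colon\ell^2\to X$ such that the set of cycles is $z_0+T_1(\Sigma)$, and $S$ is injective on this set.
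\end{theorem}
\begin{proof}
Write $H_0\setminus\Sigma$ as the union of a sequence of open balls, with centers $y_n$ and radii $r_n\le1$. Let
\begin{equation*}
\textstyle h(y):=1-\sum_{n\ge1}2^{-n}\max\{r_n^2-\|y-y_n\|^2,0\}^2,\qquad\chi(t):=t\max\{1-t^2,0\}^2.
\end{equation*}
Both functions are regular. We have $0\le h\le1$, with $h=1$ exactly on $\Sigma$, and $\chi'\le1$, with equality exactly at $0$. Take the pair $(a,b)$ in \Lem{WLem} and, for $y\ne0$, subtract
\begin{equation*}
\chi\big(\half\|y\|^2-18\big)\,h\big(y/\|y\|\big)
\end{equation*}
from $b(y)$. The new pair is admissible, and $W$ changes only where $34\le\|y\|^2\le38$. There $a=0$ and
\begin{equation*}
\bra{W(y)}{y}=\|y\|^2\big[1-\chi'\big(\half\|y\|^2-18\big)h\big(y/\|y\|\big)\big],
\end{equation*}
which vanishes only on $6\Sigma$. Conversely, $W=0$ on $6\Sigma$, since $\chi(0)=0$ and $\chi'(0)=1$. From \eqref{Zeros}, the zero set of the new field $V$ is $\{0\}\times6\Sigma$. On this set, $\|\cdot\|=6$ and $g=18$.

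Choose $\rho$ and $\lambda_0$ for the new pair. From \Lem{UpperLem}, $\nu>0$ and $\kappa>0$. So, as in the proof of \Thm{Main}(a), \Lem{Embed} provides $T$ for some $\lambda\in(0,\lambda_0]$. From \Lem{Model}, $\tau_\lambda$ vanishes exactly on $\{(t_0,0,6y)\colon y\in\Sigma\}$, for a constant $t_0$. Put $C:=T(C_\lambda)$, $z_0:=T(t_0,0,0)$ and $T_1y:=T(0,0,6y)$. From \eqref{Tform} and \Lem{Slope}, the set of cycles is $z_0+T_1(\Sigma)$. Since $q(Tz)=3\nu\|z\|^2$, $S$ is injective on the range of $T$.
\end{proof}
If unbounded sets are allowed, the two conjectures of \cite{BBL} hold for the same operators. Condition (c) below says that $I-R$ is {\em paramonotone}, and the implication (c)$\Longrightarrow$(a) is a standard consequence of that property. (See \cite{Iusem}.) We write $N_C$ for the normal cone operator of $C$, and we use the following result, for which see \cite[Corollaries 25.5 and 21.14]{BC}.
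\begin{theorem}\label{Range}
If $-S$ is monotone then $N_C-S$ is maximally monotone, and the closure of its range is convex.
\end{theorem}
\begin{theorem}\label{Unbounded}
The following conditions are equivalent.
\par\noindent
{\rm(a)}\enspace For every nonempty closed convex $C$, there exists $d\in X$ such that the set of cycles is $C\cap S^{-1}d$.
\par\noindent
{\rm(b)}\enspace Every nonempty closed convex $C$ has approximate cycles.
\par\noindent
{\rm(c)}\enspace $q(x)<0$ whenever $Sx\ne0$.
\end{theorem}
\begin{proof}
Suppose that (c) fails, so that $Sx\ne0$ and $q(x)\ge0$ for some $x$. For the segment $C=[0,x]$, both $0$ and $x$ are cycles, and so (a) fails. If $q(y)>0$ for some $y$, let $C:=\{ty\colon t\ge1\}$. Then $\tau_C\ge q(y)/\|y\|$ on $C$. Otherwise $B\le0$, so $Bx=0$ and $S^*x=-Sx\ne0$. In this case, let $C:=S^*x+\RR x$. For all $z\in C$, $\bra{Sz}{x}=\|S^*x\|^2$, and so $\tau_C(z)\ge\|S^*x\|^2/\|x\|$. In both cases (b) fails, by \Lem{Slope}.

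Now suppose that (c) holds. Then $B\le0$ and, since $S^*=2B-S$,
\begin{equation}\label{Para}
q(x)\ge0\quad\Longrightarrow\quad Sx=S^*x=0.
\end{equation}
If there are no cycles, (a) holds with $d:=0$. Otherwise, let $z$ be a cycle and $d:=Sz$. If $z'$ is a cycle then $\bra{Sz}{z'-z}\le0$ and $\bra{Sz'}{z-z'}\le0$. Thus $q(z-z')\ge0$, and so $Sz'=d$. Conversely, if $z'\in C$ and $Sz'=d$ then $q(z-z')=0$, and \eqref{Para} gives $\bra{d}{z-z'}=\bra{z}{S^*(z-z')}=0$. Hence $\bra{Sz'}{c-z'}=\bra{Sz}{c-z}\le0$ for all $c\in C$, and $z'$ is a cycle. This proves (a).

For (b), let $v$ be the element of least norm in the closure of the range of $N_C-S$. From \Thm{Range},
\begin{equation}\label{Least}
\hbox{for all }z\in C\hbox{ and }n\in N_C(z),\quad\bra{n-Sz}{v}\ge\|v\|^2.
\end{equation}
Since $N_C(z)$ is a cone, $\bra{n}{v}\ge0$ for all such $n$. Fix $z\in C$ and $t>0$, and let $p:=P_C(z-tv)$ and $n:=z-tv-p\in N_C(p)$. Then $\|n\|^2=\bra{n}{z-p}-t\bra{n}{v}\le0$, so $z-tv\in C$. Applying \eqref{Least} at this point, with $n=0$, we obtain
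\begin{equation*}
\hbox{for all }t>0,\quad tq(v)-\bra{z}{S^*v}\ge\|v\|^2.
\end{equation*}
Thus $q(v)\ge0$. From \eqref{Para}, the left side is zero, and so $v=0$. Since $\tau_C(z)\le\|n-Sz\|$ whenever $n\in N_C(z)$, it follows that $\inf_C\tau_C=0$, and \Lem{Slope} gives (b).
\end{proof}

\end{document}
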